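# Error-integrated Conformal Inference for Time Series: Which Weights Preserve Coverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods calibrate prediction sets by feeding coverage errors back into a threshold. Both Adaptive Conformal Inference (ACI) and Error-quantified Conformal Inference (ECI) have a variant that averages past errors with arbitrary increasing weights. Neither variant was proposed with a coverage guarantee. We determine when such averaging is valid and how badly it can fail. With binary feedback and nominal coverage 90%, increasing weights guarantee long-term coverage of about 59%, and this value is sharp. For weights obtained by normalizing a single sequence, coverage is preserved for all learning rates and bounded scores if and only if the square root of the effective memory has sublinear total variation. We also find the sharp constant in the worst-case coverage error for polynomial weights and for slowly discounted geometric weights. The guarantees hold under arbitrary dependence and distribution shift.

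## 1 Introduction

Forecasts in finance, energy and climate science need prediction sets that stay calibrated while the data distribution changes. Online conformal inference supplies them through feedback. ACI (Gibbs & Candès, 2021) enlarges the set after a miss and shrinks it after a cover. ECI (Wu et al., 2025) adds an *error quantification* (EQ) term, which depends on the distance between the score and the threshold.

Wu et al. also propose *ECI-integral*, which replaces the latest feedback by a weighted average of all past feedback. The weights are required only to increase and to sum to one. The variant is intended to stabilize coverage, and it gives some of the shortest sets in their experiments. However, their theorems do not cover it. The same is true of its predecessor, update (3) of Gibbs & Candès (2021).

In this paper, we ask: *which increasing weights preserve coverage, and how much coverage can the others lose?* The usual proof does not answer this. It bounds the threshold and telescopes the update. With memory, the threshold can be unbounded, and different errors can have different total influence on it. Our main contributions are as follows:

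- We find the exact range of long-term miscoverage over all increasing weights. At nominal level 10%, it runs from 2.0% to 41% with binary feedback, and from 1.6% to 63% with the Sigmoid EQ term.
- For weights given by a single sequence, we prove a necessary and sufficient condition for averaging to add no long-term bias, together with a finite-sample bound. Discounting at every step satisfies the condition. Discounting at every second step violates it.
- When the effective memory $L_T$ is nondecreasing, we show that the cumulative error is $O(L_T^{2/3})$, and we identify the sharp constant for two standard families. In particular, uniform weights are valid, but their worst-case rate is $T^{-1/3}$ instead of $T^{-1}$.

## 2 Background and problem setup

### 2.1 Conformal inference for sequential data

Conformal inference (Vovk et al., 2005) gives finite-sample coverage under exchangeability. For arbitrary sequences, ACI and online gradient descent (OGD) on the quantile loss (Angelopoulos et al., 2023) control the average miscoverage at rate $O(1/T)$. Angelopoulos et al. (2024) allow varying learning rates, with a bound in terms of the total variation of their reciprocals. Dupuy et al. (2025) and Du et al. (2026) develop other forms of error-quantified feedback.

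Closest to our work is Romano et al. (2026). They study *gradient equilibrium* (Angelopoulos et al., 2025), which for the quantile loss is long-term coverage, for a class of momentum methods that includes the heavy ball method. Geometric weights are essentially the heavy ball method, so we claim no novelty for their validity. We have not compared their sufficient conditions with ours in detail. To our knowledge, the worst-case range, the characterization and the sharp constant below are new.

Several of our tools are classical. Theorem 1 uses the one-sided maximal inequality of Hardy & Littlewood (1930). Viewing averaged gradients as a particle with friction, and tracking its energy, follows Polyak (1964) and Cabot et al. (2009). Theorem 3 uses averaging over one oscillation, in the manner of Krylov and Bogoliubov. We prove every estimate that we need.

### 2.2 Problem setup

Fix $\alpha\in(0,1/2]$. At time $t$ we output $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$ and then observe the score $s_t=S_t(X_t,Y_t)$. Let $\mathrm{err}_t=\mathbb 1\{s_t>q_t\}$. Long-term coverage means
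$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t=\alpha.\tag{1}$$
ECI-integral with a fixed learning rate $\eta>0$ is
$$q_{t+1}=q_t+\eta m_t,\qquad m_t=\sum_{i=1}^t w_{t,i}e_i,\qquad e_i=\mathrm{err}_i-\alpha+g(s_i-q_i).\tag{2}$$
Here $g(z)=zf'(z)$ is the EQ function, and $f$ is a smoothed indicator. The case $g=0$ is *binary feedback*.

The weights are *increasing* if $0\le w_{t,1}\le\dots\le w_{t,t}$ and $\sum_iw_{t,i}=1$. They *come from a single sequence* if $w_{t,i}=w_i/\sum_{j\le t}w_j$ for deterministic $0<w_1\le w_2\le\cdots$. Both original papers use $w_i=0.95^{-i}$ in their experiments.

With $E_T=\sum_{t\le T}e_t$, the coverage error splits as
$$\frac1T\sum_{t=1}^T(\mathrm{err}_t-\alpha)=\frac{E_T}{T}-\frac1T\sum_{t=1}^Tg(s_t-q_t).\tag{3}$$
The last term is the bias of the EQ term, which is already present in ECI. Without memory $E_T$ is bounded, so $E_T/T$ measures the additional effect of averaging. With binary feedback it is the whole coverage error.

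## 3 Error-integrated conformal inference

### 3.1 Effective memory

For weights from a single sequence, define the *effective memory* and its variation by
$$L_t=\frac{w_1+\dots+w_t}{w_t},\qquad V_T=1+\sum_{t<T}\left|\sqrt{L_{t+1}}-\sqrt{L_t}\right|.\tag{4}$$
Then $L_t(m_t-m_{t-1})=e_t-m_{t-1}$. Thus the threshold moves like a particle of mass $L_t$ and velocity $m_t$, driven by the feedback and slowed by friction.

This suggests two sources of error. Scores that push in time with the motion build up an oscillation, and a fluctuating mass can turn an oscillation into a lasting bias. Theorem 3 quantifies the first effect and Theorem 2 the second.

### 3.2 Distribution-free coverage guarantees

We use two assumptions throughout. All proofs are in Appendix A.

**Assumption 1.** There is $B>0$ such that $q_1\in[0,B]$ and $s_t\in[0,B]$ for all $t$.

**Assumption 2.** The function $g$ is odd, Lipschitz, and nonnegative on $[0,\infty)$. With $g^*(r)=\sup_{z\ge r}g(z)$, we have $\lambda:=g^*(0)\le1$ and $G:=\int_0^\infty g^*(r)\,dr<\infty$.

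Assumption 2 holds for $g=0$. It also holds for the Sigmoid $f(z)=1/(1+e^{-cz})$, for which $\lambda\approx0.224$ is attained at $z\approx1.543/c$.

The first theorem allows all increasing weights, even ones chosen from the data. The function $\Phi(y)=y+y\log(1/y)$ is an increasing bijection of $(0,1]$. Put
$$\kappa=\Phi^{-1}\!\left(\frac{1-\alpha}{1+\lambda}\right),\qquad \rho=\Phi^{-1}\!\left(\frac{\alpha}{1+\lambda}\right).$$

**Theorem 1.** *(i) For any increasing weights and any $T$,*
$$\rho-\frac1T\left(1+\frac{B}{\eta\log(1/\rho)}\right)\le\frac1T\sum_{t=1}^T\mathrm{err}_t\le1-\kappa+\frac1T\left(1+\frac{B}{\eta\log(1/\kappa)}\right).$$

*(ii) Suppose $g(z_0)=\lambda$ for some $z_0\in(0,B)$, and let $\varepsilon>0$. There are weights from a single sequence such that the following holds for all sufficiently small $\eta$. Some choice of $q_1$ and scores gives $\liminf_T\frac1T\sum_{t\le T}\mathrm{err}_t\ge1-\kappa-\varepsilon$, and another gives $\limsup_T\frac1T\sum_{t\le T}\mathrm{err}_t\le\rho+\varepsilon$.*

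For binary feedback, $1-\kappa\sim\sqrt{2\alpha}$ as $\alpha\to0$. Hence increasing weights do not even guarantee miscoverage within a constant multiple of $\alpha$.

The next theorem identifies exactly which sequences avoid this failure. Let
$$b=8+\frac{4B+2G}{\eta}.$$

**Theorem 2.** *Let the weights come from a single sequence.*

*(i) For any scores and any $T$,*
$$\frac{|E_T|}{T}\le 11\,b^{1/3}\left(\frac{V_T}{T}\right)^{2/3}+\frac4\alpha\left(\frac bT\right)^{2/3}.$$

*(ii) If $\limsup_TV_T/T>0$, then for every sufficiently small $\eta$ and every $q_1\in[0,B]$, some score sequence gives $\limsup_TE_T/T>0$.*

*In particular, with binary feedback, (1) holds for all learning rates and all score sequences in $[0,B]$ if and only if $V_T=o(T)$.*

The condition places no limit on the length of the memory. It restricts only its fluctuations. It holds whenever $L_t$ is nondecreasing, since then $V_T=\sqrt{L_T}\le\sqrt T$. This includes every log-concave weight sequence, by induction on $L_{t+1}=1+(w_t/w_{t+1})L_t$. In this case we can say more.

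**Theorem 3.** *Let the weights come from a single sequence.*

*(i) If $L_t$ is nondecreasing, then for any scores and any $T$,*
$$|E_T|\le\frac8\alpha\left(b+b^{1/3}L_T^{2/3}\right).$$

*(ii) Let $g=0$. For $w_i=i^r$ with $r\ge0$,*
$$\sup_{(s_t)}\ \limsup_{T\to\infty}\frac{\left|\sum_{t\le T}(\mathrm{err}_t-\alpha)\right|}{L_T^{2/3}}=C_*:=\left(\frac{3\alpha(1-\alpha)B}{2\eta}\right)^{1/3}.$$
*For $w_i=\beta^{-i}$, the left side tends to the same constant $C_*$ as $\beta\uparrow1$.*

Uniform weights have $L_T=T$ and $V_T=\sqrt T$. Part (ii) therefore shows that neither exponent in the first term of Theorem 2(i) can be improved.

When $g=0$, part (i) of each theorem uses only two facts about the scores: a miss implies $q_t\le B$, and a cover implies $q_t\ge0$. These bounds thus apply to the weighted ACI update of Gibbs & Candès (2021), with $q_t=1-\alpha_t$ and $B=1$.

## 4 Examples

Tables 1 and 2 evaluate the theorems. They involve no simulation.

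**Table 1.** The range $[\rho,1-\kappa]$ of long-term miscoverage over all increasing weights. The Sigmoid range is sharp when $cB>1.55$.

| Nominal level | Binary feedback | Sigmoid EQ term |
|---|---|---|
| 1% | 0.13% to 14% | 0.10% to 55% |
| 5% | 0.87% to 30% | 0.68% to 59% |
| 10% | 2.0% to 41% | 1.6% to 63% |

**Table 2.** Common weights with binary feedback, where $0<\beta<1$ and $n\ge2$.

| Weights $w_i$ | Order of $V_T$ | Worst-case coverage error (in the limsup sense) |
|---|---|---|
| $\beta^{-i}$ | $1$ | $(C_*+o(1))(1-\beta)^{-2/3}\,T^{-1}$ as $\beta\uparrow1$ |
| $i^r$ | $\sqrt T$ | $C_*(r+1)^{-2/3}\,T^{-1/3}$ |
| $\beta^{-\lceil i/n\rceil}$ | $T$ | does not vanish for small $\eta$ |

The weights used by Wu et al. belong to the first row, and they add no long-term bias to ECI. The last row arises when, for example, hourly errors are discounted once per day. There $L_t\le n/(1-\beta)$, and $L_t$ rises by one at every step within a day, so $V_T$ is linear in $T$.

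## 5 Conclusion

Increasing weights alone do not make error integration valid, and we determined exactly how much coverage they guarantee. For weights from a single sequence, integration adds no worst-case bias precisely when $\sqrt{L_t}$ has sublinear variation. Even valid weights carry a cost, of order $L_T^{2/3}$ for the standard families. Our results concern a fixed learning rate, and the lower bounds use adversarial scores. We have not treated adaptive learning rates or characterized validity for general triangular arrays of weights.

## Appendix A. Proofs of main results

Write $x_t=q_t/\eta$, so that $x_{t+1}=x_t+m_t$. Note that $|e_t|\le2$ and $|m_t|\le2$. Also $e_t>0$ at a miss and $e_t<0$ at a cover.

### A.1 Propositions

In this subsection the weights come from a single sequence. Let $\Delta_t=L_{t+1}-L_t$ and $d_t=1-\Delta_t$. Since $L_1=1$ and $1\le L_{t+1}\le L_t+1$,
$$0\le d_t\le L_t,\qquad L_T+\sum_{t<T}d_t=T,\qquad \sum_{t\le T}(1+d_t)\le2T.$$
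For any real sequence $(y_t)$, put $\bar y_t=\sum_iw_{t,i}y_i$. Set $L_0=d_0=\bar y_0=0$.

**Proposition 1.** *For every real sequence $(y_t)$,*
$$y_t=L_t\bar y_t-(L_t-1)\bar y_{t-1},\tag{5}$$
$$\sum_{t\le T}y_t=L_T\bar y_T+\sum_{t<T}d_t\bar y_t,\tag{6}$$
$$2y_t\bar y_t=L_t\bar y_t^2-L_{t-1}\bar y_{t-1}^2+\bar y_t^2+d_{t-1}\bar y_{t-1}^2+(L_t-1)(\bar y_t-\bar y_{t-1})^2,\tag{7}$$
$$2\sum_{t\le T}y_t\bar y_t\ge\sum_{t\le T}\bar y_t^2+\frac1T\Big(\sum_{t\le T}y_t\Big)^2.\tag{8}$$

*Proof.* Equation (5) follows from the definition of $\bar y_t$. Substituting $L_t-1=L_{t-1}-d_{t-1}$ gives (6) by summation and (7) by expansion. Summing (7) gives
$$2\sum_{t\le T} y_t\bar y_t\ge\sum_{t\le T}\bar y_t^2+L_T\bar y_T^2+\sum_{t<T}d_t\bar y_t^2.$$
Now apply Cauchy–Schwarz to (6), whose coefficients are nonnegative and sum to $T$. ∎

Define the momentum, kinetic energy and potential energy by
$$p_t=L_tm_t,\qquad K_t=\tfrac12L_tm_t^2,\qquad U(x)=\max\{\alpha x,-(1-\alpha)x\}.$$
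Then $\alpha|x|\le U(x)\le|x|$. A *run* is a maximal time interval on which $m_t>0$ throughout (*upward*) or $m_t\le0$ throughout (*downward*).

If a run starts at $j$, then $m_j$ and $m_{j-1}$ have opposite weak signs. By (5), $|p_j|\le2$ and $e_jm_j\ge L_jm_j^2$. For the same reason, an upward run starts with a miss and a downward run starts with a cover.

**Proposition 2.** *Let $[j,k]$ be an initial segment of a run. Put $\tau=k-j+1$, $u=U(x_j)$, $u'=U(x_{k+1})$ and $D=\frac12\sum_{t=j}^k(1+d_t)m_t^2$. Then:*

*(i) $u'\le u+b$, and $K_t\le u+b$ for $t\in[j,k]$.*

*(ii) $u'^3+\frac12u^2D\,\mathbb 1\{u\ge b\}\le u^3+28b^2\tau$.*

*(iii) If $L_t$ is nondecreasing, then $u'\le\max\{u,\ 4b+3b^{2/3}L_k^{1/3}\}$.*

*Proof.* Summing (7) gives, for $t\in[j,k]$, the energy balance
$$U(x_{t+1})+K_t+R_t=u+\Pi_t,\tag{9}$$
where
$$\Pi_t=\sum_{i=j}^t\int_{x_i}^{x_{i+1}}\big(e_i+U'(y)\big)\,dy,$$
$$R_t=e_jm_j-K_j+\frac12\sum_{i=j+1}^t\Big[m_i^2+d_{i-1}m_{i-1}^2+(L_i-1)(m_i-m_{i-1})^2\Big].$$
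The sequence $R_t$ is nondecreasing. Since $e_jm_j-K_j\ge m_j^2/2$ and $d_k\le L_k$, we have $R_t\ge\frac12\sum_{i=j}^tm_i^2$ and $K_k+R_k\ge D$.

To bound $\Pi_t$, let $\phi(y)=2$ for $|y|\le B/\eta+2$, and let $\phi(y)=g^*(\eta(|y|-2)-B)$ otherwise. For $y$ between $x_i$ and $x_{i+1}$ we have $|e_i+U'(y)|\le\phi(y)$. Indeed, in the second case $q_i$ has the sign of $y$ and $|q_i|\ge\eta(|y|-2)>B$. Thus $\mathrm{err}_i-\alpha=-U'(y)$, and only the EQ term remains.

The function $\phi$ is nonincreasing in $|y|$ and has integral $b$, so $|y|\phi(y)\le b/2$. The path is monotone on a run, hence $|\Pi_t|\le b$. This proves (i).

For (ii), first let $u\ge b$, and put $\ell=\sum_{t=j}^k|m_t|$. We claim that $\Pi_k\le2b\ell/u$. This is clear if $\ell\ge u/2$. Otherwise the path stays in $|y|\ge u/2$, where $\phi\le b/u$, and the claim follows. Since $2b|m_t|/u\le m_t^2/4+4b^2/u^2$, equation (9) yields
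$$u'+D/2\le u+\epsilon,\qquad \epsilon=\min\{b,\ 4b^2\tau/u^2\}\le u.$$
Therefore
$$u'^3\le(u+\epsilon)^2(u+\epsilon-D/2)\le u^3+7u^2\epsilon-u^2D/2,$$
which gives (ii). If $u<b$, then $u'\le\min\{2b,u+2\tau\}$, so $u'^3-u^3\le24b^2\tau$.

For (iii), by (i) we may assume $u'>u>b$. Then $|x_j|>B/\eta$. Upward runs start with a miss and downward runs with a cover, so the run heads toward $0$. Since $u'>u$, it crosses $0$ at some step $t$, where $U(x_{t+1})\le2$. By (9), $R_t\le R_k\le b$, and hence $K_t\ge u-2b-2$.

On the other hand, $|p_j|\le2$ and $|p_i|\le|p_{i-1}|+2$ by (5). Hence
$$|p_t|^3\le6\sum_{i=j}^tp_i^2\le12L_t^2R_t\le12bL_t^2.$$
It follows that $K_t=p_t^2/(2L_t)\le3b^{2/3}L_k^{1/3}$, and so $u'\le u+b\le4b+3b^{2/3}L_k^{1/3}$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Let $c_i=1-\mathrm{err}_i$, and let $c_t^*$ be the largest average of $c$ over a window ending at $t$. Increasing weights are a convex combination of uniform weights on such windows. Since $e_i\ge1-\alpha-(1+\lambda)c_i$,
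$$m_t\ge(1+\lambda)\big(\Phi(\kappa)-c_t^*\big).$$

Fix $n$ and let $N=\sum_{i\le n}c_i$. For $y>0$, at most $N/y$ times $t\le n$ have $c_t^*>y$. To see this, take the last such time, remove a window ending there with average above $y$, and repeat to the left. The removed windows are disjoint, contain all such times, and have total length at most $N/y$. Hence
$$\sum_{t\le n}c_t^*\le\int_0^1\min\{n,N/y\}\,dy\le\kappa n+N\log(1/\kappa).$$
Combining the two displays gives
$$x_{n+1}-x_1\ge(1+\lambda)\log(1/\kappa)\,(\kappa n-N).$$

If there is no miss up to $T$, the upper bound is trivial. Otherwise let $n+1\le T$ be the last miss. Then $x_{n+1}-x_1\le B/\eta$, so the number of covers up to $T$ is
$$N+T-n-1\ge\kappa T-1-\frac{B}{\eta\log(1/\kappa)}.$$
The lower bound follows in the same way. Use $e_i\le-\alpha+(1+\lambda)\mathrm{err}_i$, apply the maximal inequality to $\mathrm{err}$ with $\rho$ in place of $\kappa$, and stop at the last cover.

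**Part (ii).** We may take $\varepsilon$ small. Let $w_i=(n^2+1)^{\lceil i/n\rceil}$, and cut time into blocks of length $n$. Earlier blocks always carry total weight at most $1/n$. Thus $m_t$ is within $4/n$ of the plain average of the feedback so far in the current block.

Choose $q_1\in(z_0,B)$, and choose $z_1\in(0,B-q_1)$ with $g(z_1)\le1/n$. Let $k=\lceil(\kappa+\varepsilon/2)n\rceil$. We use two kinds of blocks.

- A *rising* block has $s_t=q_t+z_1$ throughout. It changes $x$ by $n(1-\alpha)+O(1)$.
- A *falling* block has $s_t=q_t-z_0$ for $k$ steps, and $s_t=q_t+z_1$ afterwards. It changes $x$ by
$$n(1-\alpha)-(1+\lambda)\sum_{i=1}^n\min\{1,k/i\}+O(1)=n(1+\lambda)\big[\Phi(\kappa)-\Phi(\kappa+\varepsilon/2)\big]+O(1).$$

Fix $n$ so large that the first change is positive, the second is negative, and $k/n\le\kappa+\varepsilon$. Use a falling block whenever the block starts at or above $q_1$, and a rising block otherwise. Then $|q_t-q_1|\le4n\eta$ for all $t$, so all scores lie in $[0,B]$ when $\eta$ is small. Every block has at most $k$ covers, which proves the first claim.

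For the second claim, take $q_1\in(0,B-z_0)$ and $k=\lceil(\rho+\varepsilon/2)n\rceil$. A falling block now has $s_t=q_t$ throughout. A rising block has $s_t=q_t+z_0$ for $k$ steps, and $s_t=q_t$ afterwards. The changes in $x$ are $-n\alpha+O(1)$ and $n(1+\lambda)[\Phi(\rho+\varepsilon/2)-\Phi(\rho)]+O(1)$. The same argument applies, and one large $n$ serves for both claims. ∎

### A.3 Proof of Theorem 2

**Part (i).** If $T<b$, the bound follows from $|E_T|\le2T$. Let $T\ge b$. By (6),
$$E_T=p_T+(x_T-x_1)-\sum_{t<T}\Delta_tm_t.\tag{10}$$
For $t\le T$, sum Proposition 2(ii) over the runs in $[1,t]$, truncating the last one. Since $U(x_1)\le b$,
$$U(x_{t+1})^3+\frac12\sum_{\text{runs with }u\ge b}u^2D\le29b^2T.$$
Hence $|x_T-x_1|\le(4/\alpha)(b^2T)^{1/3}$ and $K_T\le(29^{1/3}+1)(b^2T)^{1/3}$. Since $\sqrt{L_T}\le\min\{V_T,\sqrt T\}\le V_T^{2/3}T^{1/6}$, we obtain
$$|p_T|=\sqrt{2L_TK_T}\le3(bT)^{1/3}V_T^{2/3}.$$

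Next, $K_t\le2u$ on runs with $u\ge b$, and $K_t\le2b$ on the others. Therefore
$$\sum_{t\le T}(1+d_t)L_t^2m_t^6=4\sum_{t\le T}(1+d_t)m_t^2K_t^2\le32\cdot58\,b^2T+128\,b^2T\le2^{11}b^2T.$$
We have $|\Delta_t|\le1+d_t$. Also $|\Delta_t|/\sqrt{L_t}\le(1+\sqrt2)\,|\sqrt{L_{t+1}}-\sqrt{L_t}|$, because $L_{t+1}\le2L_t$. Hölder's inequality gives
$$\sum_{t<T}|\Delta_tm_t|\le\Big(\sum_{t<T}|\Delta_t|L_t^2m_t^6\Big)^{1/6}\Big(\sum_{t<T}|\Delta_t|\Big)^{1/6}\Big(\sum_{t<T}\frac{|\Delta_t|}{\sqrt{L_t}}\Big)^{2/3}\le8(bT)^{1/3}V_T^{2/3}.$$
Substituting the three bounds into (10) proves (i).

**Part (ii).** We find a pattern of velocities that has bounded displacement but contributes linearly to (6). We then realize it on average with random scores.

*Step 1: the pattern.* We construct a constant $M$ and numbers $v_t\in\{0,\pm1\}$ such that
$$v_t=0\text{ unless }L_t\le M,\qquad\Big|\sum_{t\le T}v_t\Big|\le1\text{ for all }T,\qquad\theta:=\limsup_T\frac1T\sum_{t<T}d_tv_t>0.$$
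Let $3\varepsilon=\limsup V_T/T$. The downward variation of $\sqrt{L_t}$ is at most its upward variation, so $V_T\le1+\sum_{t<T}\Delta_t^+/\sqrt{L_t}$. Each summand is at most $1$. Hence $A=\{t:\Delta_t\ge\varepsilon\sqrt{L_t}\}$ has upper density at least $2\varepsilon$. On $A$ we have $\Delta_t\ge\varepsilon$ and $L_t\le\varepsilon^{-2}$.

Cut time into blocks of length $n$, where $\varepsilon n\ge1+2\varepsilon^{-3}$. The blocks containing at least $\varepsilon n$ points of $A$ have upper density at least $\varepsilon$. In such a block, let $t$ and $t'$ be the first and last points of $A$. Then $t'-t\ge2\varepsilon^{-3}$ and $\sum_{t\le i<t'}\Delta_i\le\varepsilon^{-2}$. So some $i\in(t,t')$ has $\Delta_i\le\varepsilon/2$.

Set $v_t=-1$ and $v_i=1$ in each such block, and $v=0$ elsewhere. Each pair contributes $d_i-d_t\ge\varepsilon/2$. The three properties hold with $M=\varepsilon^{-2}+n$.

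*Step 2: the scores.* Define the bounded Lipschitz functions
$$\mu(q)=\begin{cases}1-\alpha+g(-q),&q<0,\\ 1-\alpha-q/B,&0\le q<B,\\ -\alpha+g(B-q),&q\ge B,\end{cases}\qquad\chi(q)=\Big(1-\frac{4|\mu(q)|}{\alpha}\Big)_+.$$
Put
$$\mu_t=\mu(q_t),\qquad\tilde v_t=\frac{\alpha}{4M}\chi(q_t)v_t,\qquad a_t=L_t\tilde v_t-(L_t-1)\tilde v_{t-1},$$
with $\tilde v_0=0$. These quantities are determined before $s_t$ is chosen. By (5), $\bar a_t=\tilde v_t$. Also $|a_t|\le\alpha/2$.

If $a_t\ne0$, then $|\mu_t|$ or $|\mu_{t-1}|$ is below $\alpha/4$. For small $\eta$ this forces $|\mu_t|\le\alpha/2$, and hence $q_t\in(0,B)$.

If $q_t\notin[0,B)$, let $s_t$ be the nearest endpoint of $[0,B]$. Then $e_t=\mu_t$ and $a_t=0$. If $q_t\in[0,B)$, then $\mu_t+a_t\in[-\alpha,1-\alpha]$. The choice $s_t=q_t$ gives $e_t=-\alpha$, and $s_t=B$ gives $e_t\ge1-\alpha$. Randomize between them so that $e_t$ has conditional mean $\mu_t+a_t$. In all cases,
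$$e_t=\mu_t+a_t+\xi_t,\qquad m_t=\bar\mu_t+\tilde v_t+\bar\xi_t,$$
where the $\xi_t$ are martingale differences with $|\xi_t|\le4$.

*Step 3: the restoring term $\mu_t$ is small on average.* The constants below do not depend on $\eta$ or $T$. We bound the three terms in
$$\sum_{t\le T}\mu_t\bar\mu_t=\sum_{t\le T}\mu_tm_t-\sum_{t\le T}\mu_t\tilde v_t-\sum_{t\le T}\mu_t\bar\xi_t.$$

The first equals $\eta^{-1}\int_{q_1}^{q_{T+1}}\mu(q)\,dq+O(\eta T)$. The integral is at most $B$, because $\mu$ is positive below $0$, negative above $B$, and bounded by $1$ in between.

The second is $O(1+\eta T)$ by summation by parts, since $\mu\chi$ is Lipschitz and $v$ has bounded partial sums.

For the third, let $h=\lceil\eta^{-2/3}\rceil$ and $t>h$. Replacing $\mu_t$ by $\mu_{t-h}$ costs $O(h\eta)$. For $i\ge t-h$ we have $\mathbb E[\mu_{t-h}\xi_i]=0$. The older terms of $\bar\xi_t$ have weights at most $1/h$, so their sum has second moment at most $16/h$. Hence $|\mathbb E[\mu_t\bar\xi_t]|=O(h\eta+h^{-1/2})=O(\eta^{1/3})$.

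Now (8) gives
$$\limsup_T\ \mathbb E\Big[\frac1T\sum_{t\le T}\bar\mu_t^2+\Big(\frac1T\sum_{t\le T}\mu_t\Big)^2\Big]=O(\eta^{1/3}).\tag{11}$$

*Step 4: the bias.* By (6), $\sum_{t\le T}a_t=L_T\tilde v_T+\sum_{t<T}d_t\tilde v_t$, and the first term is bounded. When $v_t\ne0$, we have $d_t\le M$ and, by (5),
$$1-\chi(q_t)\le\frac{4|\mu_t|}{\alpha}\le\frac{4M}{\alpha}\big(|\bar\mu_t|+|\bar\mu_{t-1}|\big).$$
Since $\mathbb E[E_T]=\mathbb E\sum_{t\le T}(\mu_t+a_t)$, equation (11) and Cauchy–Schwarz yield
$$\limsup_T\frac{\mathbb E[E_T]}{T}\ge\frac{\alpha\theta}{4M}-O(\eta^{1/6}).$$
The right side is positive for small $\eta$. As $|E_T/T|\le2$, the reverse Fatou lemma gives a realization of the scores with $\limsup_TE_T/T>0$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Induction over runs with Proposition 2(i) and (iii) gives
$$U(x_t)\le4b+3b^{2/3}L_t^{1/3},\qquad K_t\le5b+3b^{2/3}L_t^{1/3}.\tag{12}$$
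Hence $|m_t|\le4(b/L_t)^{1/3}$. This follows from (12) if $L_t\ge b$, and from $|m_t|\le2$ otherwise. Comparison with an integral, using $L_{t+1}\le2L_t$, gives $\sum_{t<T}\Delta_tL_t^{-1/3}\le2L_T^{2/3}$. By (10),
$$|E_T|\le12b^{1/3}L_T^{2/3}+b+\frac{4b+3b^{2/3}L_T^{1/3}}{\alpha}.$$
The claim follows from $2b^{2/3}L_T^{1/3}\le b+b^{1/3}L_T^{2/3}$ and $\alpha\le1/2$.

**Part (ii).** Fix $\alpha$, $B$ and $\eta$, and write $\sigma^2=\alpha(1-\alpha)$. Call $s_t=B\,\mathbb 1\{m_{t-1}>0\}$ the *resonant* sequence.

*Claim.* For every small $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $L_t$ is nondecreasing, and that for some $d\in[0,1]$ we have $L_t\ge1/\delta$ and $|d_t-d|\le\delta$ for all large $t$. Then $\limsup_t|p_t|^3/L_t^2$ is at most $C_*^3+3\varepsilon$ for every score sequence, and at least $C_*^3-2\varepsilon$ for the resonant sequence.

Steps 1–4 prove the claim. They concern runs after the first that start late enough for these conditions to hold.

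*Step 1: the energy supplied.* Let $\Pi$ be the value of $\Pi_t$ at the end of a run, and let $\nu$ be the largest $|m_t|$ on the run. Since $g=0$, we have $e_i+U'(y)=\mathrm{err}_i-\mathbb 1\{y<0\}$. A miss has $x_i<B/\eta$ and a cover has $x_i\ge0$. Hence $\Pi\le B/\eta+\nu$ on an upward run, and $\Pi\le\nu$ on a downward run.

For the resonant sequence, an upward run starts below $0$ and misses exactly when $x_t<B/\eta$. A downward run starts at or above $B/\eta$ and misses exactly when $x_t<0$.

Every resonant run is finite. Otherwise $x_t$ would be monotone and, by Proposition 2(i), bounded, so $m_t\to0$. But $e_t$ would eventually equal a nonzero constant, and $m_t$ would tend to that constant. Each resonant run therefore ends where the next begins, on the other side of $[0,B/\eta)$. So $\Pi\ge B/\eta$ on its upward runs and $\Pi\ge0$ on its downward runs.

*Step 2: a run with large energy.* For a run starting at $j$, put
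$$u=U(x_j),\qquad L=L_j,\qquad P=\sqrt{2Lu},\qquad Z=P^3/L^2=(2u)^{3/2}/\sqrt L.$$
By (12), $Z=O(1)$ and $P=O(L^{2/3})$. In this step, $o(1)$ is uniform as $u\to\infty$ and $\delta\to0$.

We have $\nu\le\sqrt{2(u+b)/L}=o(1)$. Within the run, (5) gives
$$p_t-p_{t-1}=e_t-d_{t-1}m_{t-1}=e_t+o(1).$$
Also $L_t=(1+o(1))L$ during the first $O(P)$ steps. An upward run starts at $-u/(1-\alpha)$ with $|p_j|\le2$, and it has three phases.

1. While $x_t<0$, every step misses, and $p_t$ grows with slope $1-\alpha+o(1)$. After $n$ steps, with $n$ of order $P$, the displacement is $(1+o(1))(1-\alpha)n^2/(2L)$. So this phase lasts $(1+o(1))P/(1-\alpha)$ steps and ends with $p_t=(1+o(1))P$.
2. Crossing $[0,B/\eta)$ at this speed takes $O(1+L/P)=O(1+P/u)=o(P)$ steps. It changes $p_t$ by $o(P)$.
3. Afterwards every step covers, and $p_t$ falls with slope $\alpha+o(1)$ until the run ends.

A downward run is the same with $\alpha$ and $1-\alpha$ exchanged. In both cases $|p_t|$ is uniformly within $o(P)$ of a triangular profile of height $P$ and base $P/\sigma^2$. Thus the run is a finite interval $[j,k]$, and
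$$\tau=(1+o(1))\frac{P}{\sigma^2},\qquad\sum_{t=j}^km_t^2=\frac{Z}{3\sigma^2}+o(1).$$

Since $p$ changes sign after $k$, we have $|p_k|\le4$. So $e_jm_j$, $K_j$ and $K_k$ are $O(1/L)$. Since $m_t-m_{t-1}=(e_t-m_{t-1})/L_t$, the squared differences in $R_k$ sum to $O(\tau/L)=o(1)$.

Let primes denote values at the start of the next run. From (9) and $L'-L=(1-d+o(1))\tau$, we get
$$u'-u=\Pi-\frac{(1+d)Z}{6\sigma^2}+o(1),\qquad u\log\frac{L'}{L}=\frac{(1-d)Z}{2\sigma^2}+o(1).$$
The parameter $d$ cancels when these are combined:
$$u\log\frac{Z'}{Z}=\frac32\Pi-\frac{Z}{2\sigma^2}+o(1).$$

Group the runs into consecutive pairs, called cycles. Let $u_n$ and $Z_n$ be the values at the start of cycle $n$. Since $u'=u+O(1)$ and $Z'=Z+o(1)$, Step 1 gives
$$u_n\log\frac{Z_{n+1}}{Z_n}\le\frac{C_*^3-Z_n}{\sigma^2}+o(1),\tag{13}$$
with equality for the resonant sequence.

Choose $u_*$ and $\delta$ so that the error in (13) is at most $\varepsilon/(2\sigma^2)$ in absolute value when $u_n\ge u_*$. We may decrease $\delta$ further below. Note that $u_{n+1}\le u_n+2b$, so every tail of $\sum_n1/u_n$ diverges.

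*Step 3: the upper bound.* If there are finitely many runs, then $K_t$ is bounded and $m_t\to0$. In that case $|p_t|^3/L_t^2=2K_t|m_t|\to0$.

Otherwise, consider the cycles. For small $\delta$, the condition $Z_n\ge C_*^3+\varepsilon$ implies $u_n\ge u_*$. Then (13) shows that $\log Z_n$ falls by at least $\varepsilon/(2\sigma^2u_n)$. So $Z_n$ eventually drops below $C_*^3+\varepsilon$.

By Proposition 2(i), both $Z_{n+1}$ and all values of $|p_t|^3/L_t^2=(2K_t)^{3/2}/\sqrt{L_t}$ in cycle $n$ are at most $(Z_n^{2/3}+4b\delta^{1/3})^{3/2}$. Since $Z_n=O(1)$, this is at most $Z_n+\varepsilon$ for small $\delta$. Hence eventually $Z_n\le C_*^3+2\varepsilon$ and $|p_t|^3/L_t^2\le C_*^3+3\varepsilon$.

*Step 4: the lower bound.* Take the resonant sequence, and first consider a cycle with $u_n<u_*$. Its runs travel a bounded distance and have $\nu=O(\sqrt\delta)$, so $\sum m_t^2=O(\sqrt\delta)$.

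On each of these runs $e_t$ changes sign at most once. Moreover $m_t-m_{t-1}$ has the sign of $e_t$ once $\nu<\alpha$. Thus $\sum_{t>j}|m_t-m_{t-1}|\le2\nu$ over the run, while $(L_t-1)|m_t-m_{t-1}|\le2$. The endpoint terms are $O(\delta)$ as before. It follows that $K_k+R_k=O(\sqrt\delta)$. By (9) and Step 1, $u_{n+1}\ge u_n+B/(2\eta)$ for small $\delta$.

Suppose that $Z_n<C_*^3-\varepsilon$ for all large $n$. When $u_n\ge u_*$, equality in (13) shows that $\log Z_n$ rises by at least $\varepsilon/(2\sigma^2u_n)$. Then $u_n$ rises too, because $L_t$ is nondecreasing. So $u_n$ reaches $u_*$ and stays above it, and $Z_n\to\infty$. This is a contradiction.

Hence infinitely many cycles have $Z_n\ge C_*^3-\varepsilon$. In these cycles $u_n$ is at least of order $\delta^{-1/3}$, so Step 2 applies. The peak of $|p_t|$ then gives $|p_t|^3/L_t^2\ge C_*^3-2\varepsilon$ for small $\delta$. This proves the claim.

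*Step 5: from $p_T$ to $E_T$.* By (6), summation by parts and (12),
$$|E_T-p_T|=\Big|\sum_{t<T}d_t(x_{t+1}-x_t)\Big|=O\Big(L_T^{1/3}\Big(1+\sum_{t<T}|d_{t+1}-d_t|\Big)\Big).$$
Both families of weights are log-concave, so $L_t$ is nondecreasing.

For $w_i=i^r$, we have $L_t=t/(r+1)+O(1)$ and $d_t=L_t(1-w_t/w_{t+1})=r/(r+1)+O(1/t)$. The claim applies for every $\varepsilon$, and $|E_T-p_T|=O(T^{1/3}\log T)=o(L_T^{2/3})$.

For $w_i=\beta^{-i}$, we have $L_t\uparrow(1-\beta)^{-1}$ and $d_t=1-\beta^t$. The claim applies once $1-\beta<\delta$, and $\limsup_T|E_T-p_T|/L_T^{2/3}=O((1-\beta)^{1/3})$. Letting $\beta\uparrow1$ and then $\varepsilon\to0$ completes the proof. ∎
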